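\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\tO}{\widetilde O}
\let\hat\widehat

\begin{document}

\title{Standard Errors for Non-smooth M-estimators:\\ Diverging Dimension Replaces Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the standard error of an empirical risk minimizer with a convex, possibly non-differentiable loss, when the dimension $p$ grows with the sample size $n$. The usual approach estimates the limiting sandwich variance. It needs a population Hessian, and its accuracy deteriorates as $p$ grows. We show that, with Gaussian covariates, the actual standard error needs no Hessian and becomes easier to estimate as $p$ grows. We propose an estimator that uses one fit and only first-order information. Up to logarithms, it attains the optimal relative error $p^{-1/2}$ for convex Lipschitz losses, arbitrary errors, and every $p$ from a power of $\log n$ to a fixed fraction of $n$. In particular, it gives valid Wald intervals for quantile regression slopes with no assumption on the error distribution. For median regression with a Lipschitz error density, we also find the minimax rates, up to logarithms. They are $\max\{n^{-1/3},(p/n)^{1/2}\}$ for the limiting variance and $\min\{n^{-1/3},(np)^{-1/4}\}$ for the exact variance. The main tool is a comparison theorem for arbitrary convex objectives: after an explicit subgradient correction, the normalized fitted values have a density of at most $2\sqrt{\pi p}$ times the standard Gaussian density.
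\end{abstract}

\section{Introduction}

Many widely used estimators, including regression quantiles and support vector machines, minimize a convex loss with kinks. Their standard errors are difficult to obtain, because the empirical risk has no useful second derivative. Given observations $(X_i,Y_i)$ with $X_i\in\R^p$, consider the empirical risk minimizer (ERM)
\begin{equation}\label{eq:erm}
\hat\theta\in\arg\min_{\theta\in\R^p}\sum_{i=1}^n\ell(X_i'\theta,Y_i).
\end{equation}
Under regularity conditions, $\sqrt n\,w'(\hat\theta-\theta^*)$ is approximately normal with variance $w'\Sigma^{-1}A\Sigma^{-1}w$. Here $\Sigma$ is the population Hessian and $A$ is the covariance of a subgradient. In quantile regression, $\Sigma$ involves the error density at a point, so estimating it is a smoothing problem \citep{HS88,Pow91}. When that density vanishes or jumps, the fixed-$p$ limit need not be normal \citep{Kni98}.

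\citet{CLZ22} studied this problem for diverging $p$. Their first-order Newton-type estimator (FONE) recovers $\Sigma^{-1}w$ from subgradients at the rate $(p\log n/n)^{1/3}$, provided that the population Hessian is Lipschitz. Their result raises two questions.
\begin{enumerate}
\item \textbf{Regularity.} Which conditions on the loss and the errors does a standard error require?
\item \textbf{Optimal accuracy.} How well can it be estimated, and what does the dimension cost?
\end{enumerate}
We study both questions for Gaussian covariates, and find that the dimension helps.

Consider regularity first. By rotation invariance, the law of a slope contrast is known exactly given one scalar $r$, the size of the estimation error \citep{EK13}. We estimate $r$ with relative error $p^{-1/2}$, up to logarithms, and show that this rate is optimal. The errors may be discrete, heavy-tailed, dependent or deterministic. The explanation is that the estimation error blurs every kink of the loss by Gaussian noise of scale $r$. This provides the smoothness that would otherwise have to be assumed.

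For the second question we take median regression with a Lipschitz error density. The minimax rates are as follows, up to logarithms. The first row allows heteroscedastic errors.
\begin{center}
\begin{tabular}{ll}
\hline
Target & Minimax rate\\
\hline
The vector $\Sigma^{-1}w$ & $(p/n)^{1/3}$\\
The limiting variance & $\max\{n^{-1/3},(p/n)^{1/2}\}$\\
The exact variance of the ERM & $\min\{n^{-1/3},(np)^{-1/4}\}$\\
\hline
\end{tabular}
\end{center}
Thus FONE is essentially optimal for its own target. The two variances separate at $p=n^{1/3}$. Beyond that point the exact variance can be estimated faster than in dimension one, and its rate approaches $n^{-1/2}$ as $p$ approaches $n$.

The closest earlier work concerns $p$ proportional to $n$. The Gaussian blur, and the fixed-point equations for $r$, were found by \citet{EK13} and \citet{DM16}. They were extended to non-smooth losses by \citet{TAH18}. These equations involve the unknown error law, and standard resampling methods fail in this regime \citep{EP18}. \citet{Bel22} and \citet{BK23} constructed observable estimates of $r$, which are the direct predecessors of ours. They require a Lipschitz derivative of the loss and divide by the trace of the Jacobian of the fitted scores. For the quantile and hinge losses, that Jacobian is zero almost everywhere. \citet{GCC25} use the quantile regression dual to calibrate predictions. We know of no earlier standard error that is consistent for non-smooth losses without conditions on the errors.

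Our results rest on a comparison theorem for the law of a convex minimizer. The convex Gaussian min-max theorem \citep{Gor88,TAH18} compares optimal values, and passing from values to minimizers requires curvature. Our theorem bounds the probability of any event directly, at the cost of a factor of order $\sqrt p$. The proof uses the Kac--Rice formula, which \citet{MBB20} and \citet{AMS25} applied to empirical risks on the exponential scale. It can be viewed as a pointwise comparison of the conic Crofton and Steiner formulas used by \citet{ALMT14}. Gaussian covariates are essential to this argument, and in this respect our setting is narrower than that of \citet{CLZ22}.

Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} gives the comparison theorem and the rates. Section~\ref{sec:inf} treats inference, and Section~\ref{sec:conc} concludes. Proofs and technical lemmas are in the appendices.

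We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The letter $N$ denotes a standard normal variable or vector, independent of everything else. Throughout, $n\ge3$ and $L=\log n$. Positive constants $c,C$ may change between lines, and $\tO$ hides powers of $L$.

\section{Methodology}\label{sec:method}

\subsection{The scale of the estimation error}\label{sec:model}

Write $X_i=(1,Z_i')'$ and let $\XX$ be the design matrix. We use two conditions.

\medskip
\noindent{\tt(A1).} The $Z_i$ are i.i.d.\ $\mathcal N(\mu,\Omega)$ with $\Omega$ nonsingular, and $p\le(1-c_0)n$ for a constant $c_0>0$.

\smallskip
\noindent{\tt(A2).} The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz. Either $\ell(t,y)$ depends only on $y-t$, or we set $\theta^*=0$. For some matrix $B$ of rank $q-1<p-1$, the vector $\epsilon=Y-\XX\theta^*$ is conditionally independent of $(Z_i)_{i\le n}$ given $(B'Z_i)_{i\le n}$.
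\medskip

None of $\mu,\Omega,B,q$ needs to be known.

\begin{example}[Quantile regression]\label{ex:qr}
Let $\ell(t,y)=(y-t)(\tau-I\{y\le t\})$ and $Y_i=X_i'\theta^*+\epsilon_i$. Any error vector independent of the covariates gives $q=1$. Heteroscedasticity through $q-1$ linear indices is also allowed.
\end{example}

\begin{example}[Classification]
Let $\ell$ be the hinge or logistic loss, and let the label depend on $Z$ through one linear index, with an arbitrary link. Then $q=2$.
\end{example}

Let $\hat v=\XX\hat\theta$. Optimality provides a vector $\hat u$ with $\hat u_i\in\partial\ell(\hat v_i,Y_i)$ and $\XX'\hat u=0$. If there are ties, take the optimal $\hat v$ closest to $Y$ and the shortest $\hat u$.

Split $\Omega^{-1/2}(Z_i-\mu)$ into its components in the span of $\Omega^{1/2}B$ and in the orthogonal complement. The former, together with the intercept, give a matrix $W\in\R^{n\times q}$. The latter give a standard Gaussian matrix $G\in\R^{n\times k}$, where $k=p-q$, independent of $(W,\epsilon)$. Then
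\begin{equation}\label{eq:reduced}
\hat v-\XX\theta^*=W\hat a+G\hat\beta,\qquad
(\hat a,\hat\beta)\in\arg\min_{a,\beta}\sum_i\ell_i\big((Wa+G\beta)_i\big),\qquad \ell_i=\ell(\cdot,\epsilon_i).
\end{equation}
Define $r=\|\hat\beta\|$. For $q=1$, this is the error of the slope vector in the $\Omega$-norm.

Call $w=(0,w_1')'\neq0$ \emph{admissible} if $B'w_1=0$. For $q=1$ every slope contrast is admissible. In classification, the admissible contrasts are those with no true effect. Replacing $G$ by $GO$, with $O$ orthogonal, rotates $\hat\beta$ and preserves $(\hat v,\hat u,r)$. Hence
\begin{equation}\label{eq:pivot}
w'(\hat\theta-\theta^*)=r\,(w_1'\Omega^{-1}w_1)^{1/2}\,U_1,
\end{equation}
where $U$ is uniform on the sphere $S^{k-1}$ and independent of $(r,\hat u)$. The design factor in \eqref{eq:pivot} is easy to estimate, so the problem is to estimate $r$.

\subsection{The self-smoothing estimator}

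Let $\lambda=\sqrt p/\|\hat u\|$ and consider the unobserved vector
\begin{equation}\label{eq:zeta}
\zeta=G\hat\beta/r+\lambda\hat u.
\end{equation}
We will show that $\zeta$ behaves like a standard Gaussian vector. For fixed $(\hat a,r,\lambda)$, the value $\lambda\hat u_i$ is a monotone Lipschitz function $P_i$ of $\zeta_i$. Moreover $\sum_i\zeta_iP_i(\zeta_i)=p$. Gaussian integration by parts therefore suggests that $\sum_i\E P_i'(N)\approx p$. We estimate this sum by a kernel method for each candidate value $\rho$ of $r$, and then solve for $\rho$.

The kernel depends only on $n$. With $b=L^3$, put
\[
K_0(y)=b(1-b|y|)_+,\qquad H(y)=\frac{\sin(2Ly)}{\pi y}e^{-Ly^2/2},\qquad J=H-K_0*H,\qquad K=K_0+J.
\]
The triangular part $K_0$ contributes a term that is monotone in $\rho$. The small correction $J$ removes its bias. For $u$ in the range of $\partial\ell(\cdot,Y_i)$, let $x_i(u)$ satisfy $u\in\partial\ell(x_i(u),Y_i)$. This point is unique except for countably many $u$.

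\begin{algorithm}[h]
\caption{Self-smoothing estimator of $r$}\label{algo}
\begin{algorithmic}[1]
\STATE From one fit of \eqref{eq:erm}, obtain $\hat v$, $\hat u$ and $\lambda=\sqrt p/\|\hat u\|$.
\STATE Integrating over the range of each subgradient, define
\[
S(\rho)=\lambda\sum_{i=1}^n\int K\Big(\frac{x_i(u)-\hat v_i}{\rho}+\lambda(u-\hat u_i)\Big)\,du .
\]
\STATE \textbf{Output:} $\hat r=\inf\{\rho>0:S(\rho)\ge p\}$, with $\hat r=\infty$ if the set is empty or $\hat u=0$.
\end{algorithmic}
\end{algorithm}

In Example~\ref{ex:qr}, $x_i(u)=Y_i$ for $-\tau<u<1-\tau$. When $\lambda b$ is small, $S(\rho)$ is then close to $n\lambda\rho$ times a kernel estimate of the residual density at zero. The bandwidth is tied to the quantity being estimated. Since $S$ is a sum over observations, a distributed evaluation needs one number from each machine.

\section{Theoretical Results}\label{sec:theory}

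\subsection{A comparison theorem for convex minimizers}

The objective in our first result need not be smooth, separable or strictly convex.

\begin{theorem}[Gaussian comparison]\label{thm:comp}
Let $\mathcal L:\R^n\to\R$ be convex, and fix $W\in\R^{n\times q}$ and $y\in\R^n$. Let $G$ be an $n\times k$ standard Gaussian matrix, where $k\ge1$, $q\ge0$ and $k+q\le n$. Let $\mathcal V$ be the column space of $(W,G)$. If $\mathcal L$ attains its minimum on $\mathcal V$, let $\hat v=W\hat a+G\hat\beta$ be the minimizer closest to $y$, and let $\hat u$ be the shortest vector in $\partial\mathcal L(\hat v)\cap\mathcal V^\perp$. Let $\mathcal B$ be the event that the minimum is attained, $\hat\beta\ne0$ and $\hat u\ne0$. Then, for every $s\ge\sqrt k$ and every Borel set $A\subset\R^n$,
\[
\pr\Big(\mathcal B,\ \frac{G\hat\beta}{\|\hat\beta\|}+s\frac{\hat u}{\|\hat u\|}\in A\Big)\le 2\sqrt{\pi k}\;e^{(s^2-k)/2}\,\pr(N\in A).
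\]
\end{theorem}

The constant depends on neither $n$ nor $\mathcal L$. For bounded $q$, any property that holds for i.i.d.\ normal variables with probability $1-o(p^{-1/2})$ therefore also holds for \eqref{eq:zeta} on $\mathcal B$, outside an event of vanishing probability.

\subsection{Theory for the self-smoothing estimator}

Fix $c_1>0$. Let $\mathcal A$ be the event that the ERM exists, $r>0$, and $\|\hat u\|^2\ge c_1n$. Put
\[
\delta_n=(\log n)^{7/2}\sqrt{q/p}.
\]

\begin{theorem}[Arbitrary losses and errors]\label{thm:main}
Assume {\tt(A1)} and {\tt(A2)}. There are constants $c,C$, depending only on $c_1$, such that $\delta_n\le c$ implies
\[
\pr\big(\mathcal A,\ |\hat r/r-1|>C\delta_n\big)\le 1/n.
\]
\end{theorem}

The condition on $\|\hat u\|$ can be checked from the data. For the hinge loss it holds when a positive fraction of the points violate the margin. For quantile regression it holds almost surely whenever $r>0$; see Theorem~\ref{thm:wald}. When $r=0$, every admissible contrast is estimated without error. For bounded $q$ and $p$ proportional to $n$, the rate is $n^{-1/2}$ up to logarithms.

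The next result shows that the exponent of $p$ is optimal, as is the exponent obtained for FONE by \citet{CLZ22}. Part (a) is analogous to the bound of \citet{Li89} for normal means.

\begin{proposition}\label{prop:lower}
Consider median regression with standard Gaussian covariates.
\begin{enumerate}
\item[(a)] Let the errors be standard normal and $2\le p\le cn$. Every estimator $\tilde r$ satisfies $\sup_{\theta^*}\pr(|\tilde r/r-1|>c/\sqrt p)\ge1/2$.
\item[(b)] Let $5\le p\le n$ and $w=(1,0,\dots,0)'$. Over conditional error densities that are even, $1$-Lipschitz and between $\varphi/2$ and $2\varphi$, every estimator of $\Sigma^{-1}w$ has error at least $c(p/n)^{1/3}$ with worst-case probability at least $1/4$.
\end{enumerate}
\end{proposition}

\subsection{Minimax rates for the limiting and exact variances}\label{sec:minimax}

We now turn to deterministic targets in a regular model. Take $\ell(t,y)=|y-t|/2$ and standard Gaussian covariates. The errors are i.i.d., independent of the covariates, with a density in
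\[
\mathcal D=\{f:\ f/\varphi\text{ is even, $1$-Lipschitz and takes values in }[1/2,2]\}.
\]
The ERM is unbiased by symmetry. Its limiting variance and its exact variance, averaged over coordinates and multiplied by $n$, are
\[
V_\infty=\frac1{4f(0)^2},\qquad V_n=\frac np\,\E\|\hat\theta-\theta^*\|^2 .
\]
We say that a target has minimax rate $a_n$ if two statements hold for large $n$. Some estimator has error at most $a_nL^C$ with probability at least $0.9$, uniformly over $(\theta^*,f)\in\R^p\times\mathcal D$. Every estimator has error at least $a_nL^{-C}$ with probability at least $1/4$ for some $(\theta^*,f)$.

\begin{theorem}\label{thm:minimax}
Let $p=\lfloor n^\kappa\rfloor$ for a fixed $\kappa\in(0,1)$ with $\kappa\neq1/3$.
\begin{enumerate}
\item[(a)] The minimax rate for $V_\infty$ is $\max\{n^{-1/3},(p/n)^{1/2}\}$.
\item[(b)] The minimax rate for $V_n$ is $\min\{n^{-1/3},(np)^{-1/4}\}$. For $\kappa>1/3$ it is attained by $n\hat r^2/p$.
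\end{enumerate}
\end{theorem}

The residuals reveal $f$ only down to the scale $r\asymp\sqrt{p/n}$. The limiting variance depends on finer detail, which explains (a). The ERM is itself insensitive to that detail. Its variance depends on $f$ smoothed at scale $r$, and about $nr=\sqrt{np}$ observations are informative at that scale. This explains (b).

\section{Inference: Wald Intervals without Regularity Conditions}\label{sec:inf}

For an admissible $w$, define
\[
\widehat{\rm se}(w)=\hat r\,\Big(\frac{n-p+1}{p}\,w'(\XX'\XX)^{-1}w\Big)^{1/2}.
\]

\begin{theorem}\label{thm:wald}
Under {\tt(A1)} and {\tt(A2)}, with $C$ depending only on $c_0,c_1$,
\[
\sup_x\Big|\pr\Big(\mathcal A,\ \frac{w'(\hat\theta-\theta^*)}{\widehat{\rm se}(w)}\le x\Big)-\Phi(x)\pr(\mathcal A)\Big|\le C\delta_n .
\]
For quantile regression with $c_1=c_0\min(\tau,1-\tau)^2$, we have $\mathcal A=\{r>0\}$ almost surely. If also $q=1$ and the errors are almost surely distinct, then $\pr(\mathcal A)=1$.
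\end{theorem}

For quantile regression, the interval $w'\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\rm se}(w)$ therefore misses $w'\theta^*$ with probability $\alpha\pr(r>0)+O(\delta_n)$. With $q=1$ and $p/\log^7n\to\infty$, it is asymptotically valid uniformly over \emph{all} error distributions. It is asymptotically exact for i.i.d.\ errors from any continuous distribution. This includes singular distributions and distributions with a gap at the quantile, for which the sandwich variance need not be defined.

\section{Conclusions}\label{sec:conc}

With many Gaussian covariates, the standard error of a non-smooth ERM can be estimated without regularity conditions, and the optimal accuracy improves with the dimension. The logarithmic factors and the kernel were chosen for the proofs, and we make no claim about performance at small sample sizes. Non-Gaussian designs, and inference on the intercept under irregular errors, are left for future work.

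\appendix

\section{Proof of Theorem~\ref{thm:comp}}

In Steps 1--3, assume that $\mathcal L$ is infinitely differentiable and strongly convex. Then $M(v)=\min_a\mathcal L(Wa+v)$ is smooth and convex. It is constant along the span of $W$ and strongly convex on its orthogonal complement. Also $\hat u=\nabla M(G\hat\beta)$.

\paragraph{Step 1: an injective map.}
For $z$ with $z'\nabla M(0)<0$, let $r(z)>0$ be the unique minimizer of $t\mapsto M(tz)$. Put $u(z)=\nabla M(r(z)z)$. Both functions are smooth, and $z'u(z)=0$. Let $\mathcal O$ be the open set of such $z$ with $u(z)\ne0$. On $\mathcal O$ define
\[
\nu=u/\|u\|,\qquad \Pi=I-\nu\nu',\qquad T(z)=z+s\nu(z).
\]
Write $D=\nabla^2M(rz)$. Differentiating $z'u=0$ gives $\nabla r=-(u+rDz)/(z'Dz)$. The Jacobian of $\nu$ is $\dot\nu=\Pi D(rI+z\nabla r')/\|u\|$. Therefore
\[
\mathcal S:=\dot\nu\,\Pi=\frac r{\|u\|}\,\Pi\Big(D-\frac{Dzz'D}{z'Dz}\Big)\Pi\succeq0 .
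\]
Let $\mathsf e_j(\mathcal S)$ be the $j$th elementary symmetric function of the eigenvalues. Since $\dot\nu=\Pi\dot\nu$ and $z'\nu=0$,
\begin{equation}\label{eq:jac}
\det\dot T=\det(I+s\mathcal S)\ge s^{k-1}\mathsf e_{k-1}(\mathcal S),\qquad \|T(z)\|^2=\|z\|^2+s^2 .
\end{equation}

The map $T$ is injective. Suppose that $T(z_1)=T(z_2)$ and $M(r_1z_1)\le M(r_2z_2)$. Convexity gives $u_2'(r_1z_1-r_2z_2)\le0$, so $\nu_2'z_1\le0$. Then
\[
s=\nu_2'T(z_2)=\nu_2'z_1+s\,\nu_2'\nu_1\le s\,\nu_2'\nu_1 .
\]
This forces $\nu_1=\nu_2$, and hence $z_1=z_2$.

\paragraph{Step 2: the law of the fitted direction.}
On the open set $\{\omega\in S^{k-1}:G\omega\in\mathcal O\}$, consider the tangent vector field $F(\omega)=G'\nu(G\omega)$. On $\mathcal B$, the direction $\hat\beta/\|\hat\beta\|$ is a zero of $F$. Put $\hat z=G\hat\beta/\|\hat\beta\|$.

By rotation invariance it suffices to compute at the first coordinate vector. Write $G=(z,G_0)$. Given $z$, the field $F=G_0'\nu(z)$ is standard normal in $\R^{k-1}$. Its covariant derivative is $G_0'\dot\nu G_0$. Given also $F=0$, the columns of $G_0$ are i.i.d.\ $\mathcal N(0,\Pi)$, and the derivative equals $G_0'\mathcal SG_0$. The Cauchy--Binet formula gives
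\[
\E\big[\,|\det\nabla F|\ \big|\ z,\,F=0\big]=(k-1)!\,\mathsf e_{k-1}(\mathcal S(z)).
\]
Let $\varphi_n$ be the standard normal density on $\R^n$. The Kac--Rice formula \citep[Chapter 6]{AW09} now yields
\begin{equation}\label{eq:KR}
\pr(\mathcal B,\ \hat z\in E)\le a_k\int_E\mathsf e_{k-1}(\mathcal S(z))\varphi_n(z)\,dz,\qquad a_k=\frac{|S^{k-1}|\,(k-1)!}{(2\pi)^{(k-1)/2}} .
\end{equation}

Here is a direct justification of this inequality. It is immediate for $k=1$. For $k\ge2$, the derivative of $F$ with respect to $G_0$ is onto. By Sard's theorem, all zeros of $F$ are thus almost surely nondegenerate. Let $E$ be open with compact closure in $\mathcal O$, and let $v_\delta$ be the volume of a ball of radius $\delta$ in $\R^{k-1}$. The number of zeros with $G\omega\in E$ is at most
\[
\liminf_{\delta\to0}\ v_\delta^{-1}\int_{S^{k-1}}I\{G\omega\in E,\ \|F\|\le\delta\}\,|\det\nabla F|\,d\omega .
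\]
The conditional expectation of $|\det\nabla F|$ is continuous in $(z,F)$. Fatou's lemma and bounded convergence give \eqref{eq:KR}. Regularity of measures extends it to Borel sets $E\subset\mathcal O$.

\paragraph{Step 3: change of variables.}
By \eqref{eq:jac}, \eqref{eq:KR} and injectivity,
\[
\pr(\mathcal B,\ T(\hat z)\in A)\le a_ks^{1-k}e^{s^2/2}\int_{T^{-1}A}\varphi_n(T(z))\det\dot T\,dz\le a_ks^{1-k}e^{s^2/2}\,\pr(N\in A).
\]
The duplication formula gives $a_k=2^{(k+1)/2}\Gamma(\frac{k+1}2)$. Since $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$, we have $a_k\le2\sqrt\pi(k/e)^{k/2}$. Together with $s\ge\sqrt k$, this proves the smooth case.

\paragraph{Step 4: general convex objectives.}
Let $\mathcal L^\delta(v)=\min_x\{\mathcal L(x)+\|x-v\|^2/(2\delta)\}$ be the Moreau envelope. Let $v_\delta$ minimize $\mathcal L^\delta(v)+\delta\|v-y\|^2/2$ over $\mathcal V$, and put $u_\delta=\nabla\mathcal L^\delta(v_\delta)$. Then
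\[
u_\delta\in\partial\mathcal L(v_\delta-\delta u_\delta),\qquad u_\delta+\delta(v_\delta-y)\in\mathcal V^\perp.
\]
On $\mathcal B$, monotonicity of $\partial\mathcal L$ gives $(v_\delta-y)'(v_\delta-\hat v)+u_\delta'(u_\delta-\hat u)\le0$. Hence
\[
\|v_\delta-y\|^2+\|u_\delta\|^2\le\|\hat v-y\|^2+\|\hat u\|^2 .
\]
Every limit point as $\delta\to0$ is a primal--dual solution. The set of such solutions is a product of closed convex sets. The last display therefore forces $(v_\delta,u_\delta)\to(\hat v,\hat u)$.

For $\delta\le1$, the regularized objective is $\delta$-strongly convex with a $(2/\delta)$-Lipschitz gradient. Mollifying it at radius $\delta^4$ changes its minimizer, and the gradient there, by $O(\delta)$. The smooth case applies to the mollified objective. Fatou's lemma proves the theorem for open $A$, and outer regularity proves it for Borel $A$. \qed

\section{Proofs for the Self-smoothing Estimator}

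\subsection{Proof of Theorem~\ref{thm:main}}

Condition on $(W,\epsilon)$. The assumption $\delta_n\le c$ allows us to take $n$ large. For $a\in\R^q$, $r>0$ and $\lambda>0$, define $P_i(t)$ as the unique solution of
\begin{equation}\label{eq:P}
P_i(t)\in\lambda\,\partial\ell_i\big((Wa)_i+r(t-P_i(t))\big),\qquad Q_i(t)=t-P_i(t).
\end{equation}
Both $P_i$ and $Q_i$ are nondecreasing and $1$-Lipschitz, and $|P_i|\le\lambda$. For $x\in\R^n$ and $\vartheta>0$ put
\begin{align*}
T_0(x)&=\sum_ix_iP_i(x_i),\\
T_1(x,\vartheta)&=\sum_i\int K\big(\vartheta\{Q_i(t)-Q_i(x_i)\}+P_i(t)-P_i(x_i)\big)\,dP_i(t),\\
T_2(x)&=\sum_i\int J^*\big((t-x_i)/2\big)\,dP_i(t),\qquad J^*(y)=C_*L^3b^{-2}e^{-Ly^2/8}.
\end{align*}
Here $C_*$ is the absolute constant in \eqref{eq:env} below. A bar denotes expectation at $x=N$, with the parameters held fixed. Gaussian integration by parts gives $m:=\bar T_0=\sum_i\int\varphi\,dP_i$.

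At the fitted parameters, $P_i(\zeta_i)=\lambda\hat u_i$. Since $G'\hat u=0$, the substitution $\lambda u=P_i(t)$ gives
\begin{equation}\label{eq:ident}
T_0(\zeta)=p,\qquad S(\rho)=T_1(\zeta,r/\rho).
\end{equation}
On $\mathcal A$ we have $\lambda^2\le p/(c_1n)$. Apply Theorem~\ref{thm:comp} with $s=\sqrt p$ to the exceptional set of Lemma~\ref{lem:unif}. On $\mathcal A$, outside an event of probability $1/n$, the bounds of that lemma hold at $x=\zeta$.

Put $\Delta=\sqrt{pqL}$, so that $b\Delta/p=\delta_n$. The first identity in \eqref{eq:ident} gives $|m-p|\le C\Delta$. Lemmas~\ref{lem:mean} and~\ref{lem:unif} then give
\begin{align*}
T_1(\zeta,\vartheta)&\ge p+cp(1-\vartheta)/b-C\Delta &&(1/2\le\vartheta\le1),\\
T_1(\zeta,\vartheta)&\le p-cp(\vartheta-1)/b+C\Delta &&(1\le\vartheta\le2),\\
T_1(\zeta,\vartheta)&\le p-cp/b+Cp/(b\sqrt L)+C\Delta &&(\vartheta\ge2).
\end{align*}
Let $\eta=C'\delta_n\le1/2$, with $C'$ large. Then $S(\rho)<p$ for all $\rho\le r/(1+\eta)$, while $S(r/(1-\eta))>p$. Hence $r/(1+\eta)\le\hat r\le r/(1-\eta)$. \qed

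\subsection{Proof of Theorem~\ref{thm:wald}}

We may assume that $\delta_n\le c$. The ratio $w_1'\Omega^{-1}w_1/w'(\XX'\XX)^{-1}w$ has the $\chi^2_{n-p+1}$ distribution. Represent $U$ in \eqref{eq:pivot} as $g/\|g\|$, where $g$ is standard normal and independent of $\mathcal A$. Use Theorem~\ref{thm:main} and chi-squared concentration. On $\mathcal A$, outside an event of probability $C/n$, the studentized statistic equals $g_1(1+O(\delta_n))$. Since $x\varphi(x)$ is bounded, the first claim follows.

For quantile regression the ERM always exists. Condition on $(W,\epsilon)$ and fix an index set $I$ of size $p+1$. If $\epsilon_I$ is outside the span of $W_I$, then almost surely it is outside the span of $(W_I,G_I)$. If it is inside, then almost surely $\epsilon_I=W_Ia+G_I\beta$ forces $\beta=0$. Thus at most $p$ residuals vanish when $r>0$. It follows that $\|\hat u\|^2\ge(n-p)\min(\tau,1-\tau)^2\ge c_1n$.

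Finally, let $q=1$ and let the errors be distinct. The intercept-only problem has a unique dual solution $u\ne0$, which is a function of $\epsilon$. The event $r=0$ requires $G'u=0$, which has probability zero. \qed

\section{Proofs for the Minimax Results}

Put $R=\sqrt{p/n}$ and $\eta=\sqrt{L/n}$. We use two known facts.
\begin{enumerate}
\item[(F1)] In the model of Section~\ref{sec:minimax}, $\pr\{\|\hat\theta-\theta^*\|>C\sqrt{(p+t)/n}\}\le2e^{-t}$ whenever $n\ge C(p+t)$ \citep{PZ21}.
\item[(F2)] Let a class of functions be bounded by $U$ and have variances at most $v^2$. Suppose that its $L_2(Q)$ covering numbers at radius $xU$ are at most $(n/x)^C$ for all $Q$ and $0<x<1$. For any fixed $A$, all its centered i.i.d.\ sums are $O(v\sqrt{nL}+UL)$ with probability at least $1-n^{-A}$. This is a form of Talagrand's inequality \citep{GG02}.
\end{enumerate}

\subsection{The exact variance and its estimator}

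In the setting of Theorem~\ref{thm:minimax}, let $f_r$ be the density of $\epsilon_1+rN$. It is Lipschitz in its argument and in $r$, uniformly over $\mathcal D$. Define
\[
D(\alpha,r,\gamma)=\int_{-1/2}^{1/2}f_r(\alpha+\gamma u)\,du,\qquad
\Lambda(\alpha,r,\gamma)=\frac14-\gamma\int_{-1/2}^{1/2}\Big(\frac14-u^2\Big)f_r(\alpha+\gamma u)\,du,
\]
\[
\mathcal M(r,\sigma)=\Big(\frac{R\sigma}{D(0,r,Rr/\sigma)},\ \Lambda(0,r,Rr/\sigma)^{1/2}\Big).
\]
For large $C$ and $n$, the map $\mathcal M$ sends $[0,CR]\times[1/4,1/2]$ into itself and has Lipschitz constant $O(R)$. Let $(r_*,\sigma_*)$ be its fixed point. Then $r_*\asymp R$.

\begin{proposition}\label{prop:exact}
Uniformly over $f\in\mathcal D$,
\begin{equation}\label{eq:Vn}
V_n=V_\infty+\tO(R),\qquad V_n=r_*^2/R^2+\tO(n^{-1/2}+p^{-1}).
\end{equation}
Moreover, $\hat r/r_*=1+\tO((np)^{-1/4})$ with probability $1-O(1/n)$.
\end{proposition}

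\begin{proof}
By equivariance, take $\theta^*=0$. Almost surely the ERM is unique and has exactly $p$ zero residuals. Indeed, no $p+1$ observations lie on a hyperplane. For each choice of $p$ interpolated points and of the other signs, each of the $p$ remaining dual coordinates has a continuous distribution, so none equals $\pm1/2$.

\emph{Step 1: the fitted parameters.}
Let $\alpha$ be the fitted intercept, $\sigma=\|\hat u\|/\sqrt n\in[1/4,1/2]$, and $\gamma=\lambda r=Rr/\sigma$. Let $\psi$ be the projection onto $[-1/2,1/2]$. By \eqref{eq:zeta}, the pair $(\hat u_i,\hat v_i)$ is obtained by putting $(N,\epsilon)=(\zeta_i,\epsilon_i)$ in the scalar model
\begin{equation}\label{eq:scalar}
u=\psi\big((\alpha+rN-\epsilon)/\gamma\big),\qquad x=\alpha+rN-\gamma u .
\end{equation}
Write $\E_0$ for expectation in \eqref{eq:scalar} with fixed parameters and independent $N,\epsilon$. Direct calculation gives
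\[
\E_0I\{x=\epsilon\}=\gamma D,\qquad \E_0Nu=rD,\qquad \E_0u^2=\Lambda .
\]
Also $\E_0u$ is odd in $\alpha$, with derivative $D$.

By Theorem~\ref{thm:comp}, applied conditionally on the errors, (F2) holds for the pairs $(\zeta_i,\epsilon_i)$ as well. We apply it after truncating $|N|$ and $|\epsilon|$ at $C\sqrt L$, which changes all means negligibly. The classes below satisfy its covering condition. They are built, by finitely many sums and products, from fixed functions, monotone functions of linear forms, and families whose Lipschitz constants in the parameters are polynomial in $n$.

We work on an event of probability $1-n^{-A}$, with $A$ large, on which these bounds hold. By (F1), we may assume that $|\alpha|+r\le CR$ there. Then $D=f(0)+O(R)$ and $\E_0u=\alpha\{f(0)+O(R)\}$. The identities $\sum\hat u_i=0$, $\sum\hat u_i^2=n\sigma^2$ and $\sum\zeta_i\hat u_i=nR\sigma$ give
\[
\alpha=O(\eta),\qquad \Lambda=\sigma^2+O(\eta),\qquad rD=R\sigma+O(\eta).
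\]
So $(r,\sigma)$ is a fixed point of $\mathcal M$ up to $O(\eta)$. By contraction,
\begin{equation}\label{eq:close}
|r-r_*|+|\sigma-\sigma_*|+|D-R\sigma_*/r_*|+|\Lambda-\sigma_*^2|=O(\eta).
\end{equation}

\emph{Step 2: an exact identity for the mean.}
The bound \eqref{eq:close} only determines $r/r_*$ to order $\sqrt{L/p}$. To find its mean more precisely, let $F$ be the error distribution function and set
\[
\varsigma(x,\epsilon)=\frac{f(x)}{1-F(x)}I\{\epsilon>x\}-\frac{f(x)}{F(x)}I\{\epsilon<x\}-\frac{f'(\epsilon)}{f(\epsilon)}I\{\epsilon=x\}.
\]
If $x$ is the projection of $\epsilon$ onto a fixed interval $[x_0,x_1]$, integration by parts gives
\begin{equation}\label{eq:clip}
\E\,x\varsigma(x,\epsilon)=x_1f(x_1)-x_0f(x_0)-\int_{x_0}^{x_1}tf'(t)\,dt=\pr(x=\epsilon).
\end{equation}
Given the design and the other errors, $\hat v_i$ minimizes $|\epsilon_i-t|/2$ plus a fixed convex function of $t$. It is therefore such a projection of $\epsilon_i$. Sum \eqref{eq:clip} over $i$ and use $\hat v'\hat u=0$ to obtain
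\begin{equation}\label{eq:mean}
p=\E\sum_ih(\hat v_i,\epsilon_i,\hat u_i),\qquad h(x,\epsilon,u)=x\{\varsigma(x,\epsilon)+4f(0)u\}.
\end{equation}
Identity \eqref{eq:clip} also applies to \eqref{eq:scalar} given $N$. Thus
\[
\Psi:=\E_0h=\gamma D+4f(0)\big(\alpha\E_0u+r^2D-\gamma\Lambda\big).
\]

The added term $4f(0)u$ cancels the leading part of $\varsigma$. For $|x|\le1$ we have $|h|\le Cx^2$ when $x\ne\epsilon$, and $|h|\le C|x|$ otherwise. The latter case has probability $O(R^2)$, and $|x|\le CR\sqrt L$ after truncation. Hence (F2), with $U=\tO(R)$ and $v=\tO(R^2)$, gives
\[
n^{-1}\sum_ih(\hat v_i,\epsilon_i,\hat u_i)=\Psi+\tO(R^2n^{-1/2}).
\]

The complement of our event contributes negligibly to \eqref{eq:mean} and to $V_n$, by the Cauchy--Schwarz inequality. To see this, note that $|h|\le C(1+x^2)$ and $\sum|\hat v_i|\le2\sum|\epsilon_i|$. Also, the second moment of $\|(\XX'\XX)^{-1}\|$ is at most polynomial in $n$, by the inverse Wishart moment formulas. With expectations restricted to our event, we therefore have
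\begin{equation}\label{eq:EPsi}
\E\Psi=R^2\{1+\tO(n^{-1/2})\}.
\end{equation}
Since $D=f(0)+O(R)$ and $\Lambda=1/4+O(R^2)$, we have $\Psi=4f(0)^2(\alpha^2+r^2)+O(R^3)$. This proves the first formula in \eqref{eq:Vn}.

For the second, let $y=r/r_*=1+O(\sqrt{L/p})$. Substituting \eqref{eq:close} gives
\[
\Psi-R^2=\{R^2+4f(0)Rr_*\sigma_*\}(y-1)+O\{R^2(\eta+L/p)\}.
\]
By \eqref{eq:EPsi}, $\E(y-1)=\tO(n^{-1/2}+p^{-1})$. Both $(y-1)^2$ and $\alpha^2/R^2$ are $O(L/p)$, so the second formula follows.

\emph{Step 3: the estimator.}
By Theorem~\ref{thm:main} and continuity, $\hat r/r=1+\tO(p^{-1/2})$ and $S(\hat r)=p$ with probability $1-O(1/n)$. For $\rho\asymp R$, let $n\lambda\rho\,d(\rho)$ be the expectation of $S(\rho)$ in the scalar model. Observations with $x\ne\epsilon$ contribute
\[
\sum_\pm\int_0^\infty f_r\big(\alpha\pm(\rho t+\gamma/2)\big)\int_0^1K(t+\lambda v)\,dv\,dt
\]
to $d(\rho)$. The derivative of this expression in $\log\rho$ is $O(R)$. Observations with $x=\epsilon$ contribute $d_0/\rho$, where $d_0=O(\gamma b)$ does not depend on $\rho$. Lemma~\ref{lem:mean}(i), averaged over the errors, gives $d(r)=D+O(\lambda/p)$. Consequently
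\[
d(\hat r)=D+O(Rb\,|\hat r/r-1|+\lambda/p)=D+\tO(n^{-1/2}).
\]
The summands of $S$ are bounded by $C\lambda b$ and have absolute means $O(R^2)$. By (F2), uniformly in $\rho\asymp R$,
\[
S(\rho)-n\lambda\rho\,d(\rho)=\tO(\sqrt{\lambda p})=\tO\big(p(np)^{-1/4}\big).
\]
Solving $S(\hat r)=p$ gives $\hat r=(R\sigma/D)\{1+\tO((np)^{-1/4})\}$. Now apply \eqref{eq:close}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bound for $V_\infty$.}
Least squares on half of the sample has error $O_\pr(R)$. Given this fit, the residuals on the other half are i.i.d., with a density within $O_\pr(R)$ of $f$ in supremum norm. A box kernel of width $n^{-1/3}$ then estimates $f(0)$ with error $O_\pr(n^{-1/3}+R)$.

\paragraph{Local perturbations.}
Fix an even Lipschitz function $\chi$ supported on $[-1,1]$, with $\int\chi=0$ and $\chi(0)=1$. Choose it positive on $(-1/2,1/2)$ and nonpositive elsewhere. For $n^{-1/3}\le h\le1$ and small $c$, let
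\begin{equation}\label{eq:bump}
f^{(1)}(t)=\varphi(t)+c(nh)^{-1/2}\chi(t/h).
\end{equation}
This density belongs to $\mathcal D$, and its $n$-sample Kullback--Leibler divergence from $\varphi$ is $O(c^2)$. With $h=n^{-1/3}$, the two-point method gives the lower bound $n^{-1/3}$ for $V_\infty$.

\paragraph{The lower bound $R/\sqrt L$ for $V_\infty$.}
We use an oscillating perturbation, as in deconvolution \citep{Fan91} and continuous learning with errors \citep{BRST21}. Let $k=p-1$, $\omega^2=A(n/k)L$ with $A$ large, and $a=1/\omega$. Put
\[
f^{(2)}(t)=\varphi(t)\,\frac{1+a\cos\omega t}{1+ae^{-\omega^2/2}}\in\mathcal D .
\]
Its value of $V_\infty$ differs from that of $\varphi$ by at least $ca$.

Set the intercept to zero and draw the slope $\beta$ from $\mathcal N(0,t^2I)$. Let $\Pi$ project onto the columns of $G$. Given $(G,\epsilon)$, the total variation distance between $\Pi\epsilon+G\beta$ and $G\beta$ tends to zero as $t\to\infty$. In this limit, the data consist of $(G,\Pi^\perp\epsilon)$ and uninformative noise.

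Let $\mathcal R$ be the likelihood ratio of $(G,\Pi^\perp\epsilon)$ under the two error laws. It is the conditional expectation of $\prod_i(f^{(2)}/\varphi)(\epsilon_i)$ under normal errors. Expand the cosines and use two independent copies of $\Pi\epsilon$. With $s,\tilde s$ ranging over $\{0,\pm1\}^n$,
\[
\E\mathcal R^2\le\E\sum_{s,\tilde s}(a/2)^{\|s\|^2+\|\tilde s\|^2}\exp\Big\{-\frac{\omega^2}2\big(\|\Pi^\perp(s-\tilde s)\|^2+\|\Pi s\|^2+\|\Pi\tilde s\|^2\big)\Big\}.
\]
The sum of the three squared norms is at least $\|s-\tilde s\|^2/4+\|\Pi s\|^2/2$. For large $A$ we have $e^{-\omega^2/8}\le\min(n^{-2},a/4)$. Summing one coordinate at a time gives
\[
\sum_{\tilde s}(a/2)^{\|\tilde s\|^2}e^{-\omega^2\|s-\tilde s\|^2/8}\le(1+n^{-2})^n\,a^{\|s\|^2}.
\]
For $s\ne0$, the ratio $\xi=\|\Pi s\|^2/\|s\|^2$ has the ${\rm Beta}(k/2,(n-k)/2)$ distribution. It satisfies $\pr(\xi\le xk/n)\le(ex)^{k/2}$ for $0<x<1$ \citep{DG03}. Take $x=e^{-9}$ and note that $na^2\le k$. For large $A$,
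\[
\E\mathcal R^2\le e^{1/n}\,\E\big(1+a^2e^{-\omega^2\xi/4}\big)^n\le e^{1/n}\big\{\exp(kn^{-Ae^{-9}/4})+e^{-3k}\big\}\to1 .
\]
The two mixtures are thus asymptotically indistinguishable. This completes the proof of (a).

\paragraph{The exact variance.}
For $\kappa<1/3$, \eqref{eq:Vn} gives $V_n-V_\infty=o(n^{-1/3})$, so the bounds of order $n^{-1/3}$ carry over. For $\kappa>1/3$, the upper bound is Proposition~\ref{prop:exact}.

For the lower bound, use \eqref{eq:bump} with $h=R$, and put $\delta=(np)^{-1/4}$. The integral of $\chi$ against any centered normal density is positive. At the fixed point for $\varphi$, the perturbation therefore increases $D$ by an amount of exact order $\delta$. It changes $\Lambda$ by $O(R^2\delta)$. Since $\mathcal M$ has Lipschitz constant $O(R)$, the value $r_*$ changes by an amount of exact order $R\delta$. The remainder in the second formula of \eqref{eq:Vn} is $o(\delta)$ for $1/3<\kappa<1$. So the two values of $V_n$ differ by at least $c'\delta$, and the two-point method applies. \qed

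\subsection{Proof of Proposition~\ref{prop:lower}}

(a) Use the diffuse prior of Section~\ref{app:minimax}. Equivariance gives $\hat\beta=(G'G)^{-1}G'\epsilon+d$, where $d$ is a function of $(G,\Pi^\perp\epsilon)$. Given these variables, the first term is $\mathcal N(0,(G'G)^{-1})$. When $\|G\|\le3\sqrt n$, it is distributed as $N/(3\sqrt n)$ plus an independent vector.

The density of $\|N+x\|$ is at most one for every $x$, because Euclidean balls have Gaussian surface area at most one \citep{KOS08}. In the diffuse limit, therefore,
\[
\pr(|\tilde r-r|\le t/\sqrt n)\le6t+e^{-n/2}.
\]
By (F1), $r\le CR$ with probability at least $0.9$. A small choice of $t$ proves the claim.

(b) Let $h=(p/n)^{1/3}$. For unit vectors $v\in\R^{p-1}$, take the conditional densities $\varphi(t)+ch\chi(t/h)\sin(v'Z)$. Write $\tilde v=(0,v')'$. Then
\[
\Sigma=\varphi(0)I+che^{-1/2}(w\tilde v'+\tilde vw').
\]
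The slope part of $\Sigma^{-1}w$ equals $v$ times a fixed scalar of order $h$. Each $n$-sample divergence from the model with normal errors is at most $Cc^2nh^3=Cc^2p$. Apply Fano's inequality to a $1/2$-separated set of at least $2^{p-2}$ unit vectors. \qed

\section{Technical Lemmas}

We use the notation from the proof of Theorem~\ref{thm:main}. Throughout, $\lambda^2\le p/(c_1n)$, $n$ is large, and constants depend only on $c_1$.

\begin{lemma}\label{lem:mean}
For all functions of the form \eqref{eq:P}, the following hold.
\begin{enumerate}
\item[(i)] $|\bar T_1(1)-m|\le2\lambda$.
\item[(ii)] $\bar T_2\le C(m+1)/(b\sqrt L)$. The summands of $T_2$, and of $T_1$ for $\vartheta\ge1/2$, are bounded by $C$. Their absolute means add up to at most $C(m+1)$.
\item[(iii)] $T_1(x,\vartheta)\le T_1(x,2)+2T_2(x)$ for all $x$ and $\vartheta\ge2$.
\item[(iv)] If $m\ge C$, then $-\partial_\vartheta\bar T_1\ge cm/b$ almost everywhere on $[1/2,2]$.
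\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Fourier transforms satisfy $0\le\hat K_0\le1$, $\hat H(\omega)=\pr(|\omega+\sqrt LN|\le2L)$, and $1-\hat K=(1-\hat K_0)(1-\hat H)$. Fourier inversion gives
\[
\|K*\varphi-\varphi\|_\infty\le\pr(\sqrt{1+L}\,|N|>2L)\le1/n.
\]
Now $\bar T_1(1)=\sum_i\int K*\varphi\,dP_i$, and each measure $dP_i$ has mass at most $2\lambda$.

(ii) For $j\le3$, the product rule gives $|H^{(j)}(y)|\le CL^{j+1}(1+L|y|)^{-1}e^{-Ly^2/4}$. The kernel $K_0$ is an even density supported on $[-1/b,1/b]$. A second-order Taylor expansion therefore gives
\begin{equation}\label{eq:env}
|J(y)|+|yJ'(y)|\le C_*L^3b^{-2}e^{-Ly^2/8}=J^*(y).
\end{equation}
Write $\Delta P=P_i(t)-P_i(x_i)$, and likewise $\Delta Q$. The argument $y$ of $K$ in $T_1$ satisfies
\begin{equation}\label{eq:y}
|y|=\vartheta|\Delta Q|+|\Delta P|\ge|t-x_i|/2\qquad(\vartheta\ge1/2).
\end{equation}
So each summand is at most $\int(K_0+J^*)((t-x_i)/2)\,dP_i(t)$ in absolute value. This is bounded, because $dP_i(t)\le dt$.

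The function $J^*(\cdot/2)$ equals $C/(b\sqrt L)$ times the $\mathcal N(0,16/L)$ density. The convolution of this density with $\varphi$ is at most $C\varphi+1/n$, as one sees by treating $t^2\le4L$ and $t^2>4L$ separately. Similarly, $K_0(\cdot/2)*\varphi\le C(\varphi+1/n)$. Integrating against $\sum_idP_i$ proves (ii).

(iii) By \eqref{eq:y}, the contribution of $K_0$ is nonincreasing in $\vartheta$. The contribution of $J$ is at most $T_2$ in absolute value.

(iv) Since $|\Delta Q|\le2|y|$, the derivative of the contribution of $J$ is at most $2\bar T_2\le Cm/(b\sqrt L)$ in absolute value. It remains to treat $K_0$.

Drop the index $i$ and put $\delta=1/(4b)$. For $\vartheta\le2$ we have $|y|\le2|t-x|$. So the negative derivative of one expected summand is at least
\[
I_0=b^2\iint_{|t-x|<2\delta}\varphi(x)\,|Q(t)-Q(x)|\,dx\,dP(t).
\]
Let $\varpi(z)=\{P(z+\delta)-P(z)\}/\delta$. This function takes values in $[0,1]$, is $(1/\delta)$-Lipschitz, and has integral at most $2\lambda$.

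For $t\in[z,z+\delta]$, pair the points $x=z-s$ and $x=z+\delta+s$, where $0<s<\delta$. Their values of $|Q(t)-Q(x)|$ add up to at least $\delta(1-\varpi(z))$. For $|z|\le b$, the density $\varphi$ varies by a bounded factor on $[z-\delta,z+2\delta]$. Integrate over $t\in[z,z+\delta]$, then over $z$, and divide by $\delta$. This gives
\[
I_0\ge cI_1,\qquad I_1=\int_{|z|\le b}\varphi\,\varpi(1-\varpi)\,dz .
\]
We claim that
\begin{equation}\label{eq:gap}
\int\varphi\,dP\le CbI_1+C/n .
\end{equation}
The left side is at most $C\int\varphi\varpi+C/n$. The region $\{\varpi\le1/2\}$ contributes at most $2I_1+1/n$ to $\int\varphi\varpi$.

Suppose that $\{\varpi>1/2\}$ is nonempty. We find $z_0$ with $\varpi(z_0)=1/2$ and $\int_{\varpi>1/2}\varphi\le C\varphi(z_0)$. If $\varpi(0)\le1/2$, take the point of the closure of $\{\varpi>1/2\}$ nearest to zero, and use the normal tail bound. Otherwise, $\int\varpi\le2\lambda$ gives such a point in $[0,4\lambda]$, where $\varphi$ is bounded below.

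Within distance $\delta/4$ of $z_0$, we have $\varpi(1-\varpi)\ge3/16$. Thus $\varphi(z_0)\le CbI_1$ if $|z_0|\le b-1$, and $\varphi(z_0)\le1/n$ otherwise. This proves \eqref{eq:gap}. Summing over $i$ shows that $K_0$ contributes at least $(cm-C)/b$, which proves (iv).
\end{proof}

\begin{lemma}\label{lem:unif}
There is a Borel set $A$ with $\pr(N\in A)\le e^{-q}/(4n^2)$ such that, for $x\notin A$,
\[
|T_0(x)-m|\le C\sqrt{pqL},\qquad |T_1(x,\vartheta)-\bar T_1(\vartheta)|+|T_2(x)-\bar T_2|\le C\big(\sqrt{mqL}+qL\big),
\]
simultaneously for all $a\in\R^q$, $r>0$, $0<\lambda\le\sqrt{p/(c_1n)}$ and $\vartheta\in[1/2,2]$.
\end{lemma}

\begin{proof}
For fixed parameters, the bounds fail with probability at most $e^{-C'qL}$, where $C'$ can be made arbitrarily large. For $T_0$ this is sub-Gaussian concentration, since $|x_iP_i(x_i)|\le\lambda|x_i|$ and $n\lambda^2\le p/c_1$. For $T_1$ and $T_2$ it is Bernstein's inequality with Lemma~\ref{lem:mean}(ii).

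We next discretize the family. Monotonicity of $\partial\ell_i$ shows that $P_i(t)$ is $1$-Lipschitz in $\lambda$. If $\ell_{i,-}'$ is the left derivative, then
\[
P_i(t)>y\iff\lambda\,\ell'_{i,-}\big((Wa)_i+r(t-y)\big)>y .
\]
For fixed $(i,\lambda,t,y)$, this condition defines a half-space in $(a,r)$, possibly a trivial one. Let $\lambda$, $t\in[-2n,2n]$ and $y\in[-C,C]$ run over grids of mesh $n^{-4}$. The resulting $n^C$ half-spaces cut $\R^{q+1}$ into at most $n^{Cq}$ cells. We obtain $n^{Cq}$ members of the family such that any $(P_i)$ is within $Cn^{-4}$ of one of them, say $(\tilde P_i)$, uniformly in $i$ and on $[-2n,2n]$. Discretize $\vartheta$ with the same mesh.

Suppose that $\max_i|x_i|\le n$. Passing to the nearby member changes $T_0$ by at most $Cn^{-2}$. It changes each summand of $T_1$ or $T_2$ by at most $Cb^2n^{-4}$. Indeed, the kernels have Lipschitz constants $O(b^2)$, which controls the change in their arguments. They have total variation $O(b)$ and are composed with monotone functions of $t$. Integration by parts therefore controls the replacement of $dP_i$ by $d\tilde P_i$. The range $|t|>2n$ is negligible by \eqref{eq:env} and \eqref{eq:y}.

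Thus all three sums, and their means, change by at most one. Take a union bound over the finite family, and add $\{\max_i|x_i|>n\}$ to the exceptional set.
\end{proof}

\end{document}
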